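# The Cost of Bounding Each Functional Unit Type Separately

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lower bounds on functional units (FUs) are often computed one type at a time and then summed to estimate FU area. This paper determines how much that summation can lose when every individual bound is exact. For data flow graphs with at most $n$ single-cycle operations and a fixed number $q\ge2$ of FU types, each operation having one prescribed type, the worst ratio of the minimum FU area to the estimate is $\Theta(\log^2 n\log\log n)$. The same factor is necessary and sufficient for one schedule to approach the minimum of every type without relaxing the time constraint. The upper bound comes from a randomized rule for merging schedules. The matching lower bound already holds for two types of equal area.**

## I. Introduction

A designer who must finish a data flow graph (DFG) in $c$ control steps would like to know, before scheduling, how much hardware this will take. A common approach is to bound the number of adders, then the number of multipliers, and so on, and to add up the areas.

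Such an estimate has two sources of error. First, each bound may fall below the true minimum for its type. Second, the true minima may be attained by different schedules. Better relaxations reduce the first error but have no effect on the second, which is the subject of this paper.

### A. Formulating the Question

Chaudhuri and Walker [1] define the FU minimization problem for a single type $k$. They compute the best Lagrangian lower bound on its optimum $m_k^*$ that results from relaxing the precedence constraints, and they propose such bounds as area estimates and as resource constraints.

Their experiments already show a conflict between types. For the Discrete Cosine Transform with a 33ns clock, Table IV of [1] lists two optimal allocations of adders, subtracters and multipliers, $(7,4,11)$ and $(5,4,15)$. We ask how severe this conflict can be:

*If each type $k$ alone can be held to $m_k^*$ units, by what factor must these numbers be increased so that one schedule meets all of them?*

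A small example gives a factor close to the number $q$ of types. Take $q$ layers, where layer $k$ has $w$ operations of type $k$ and wholly precedes layer $k+1$, and let $c=w+q-1$. Every $m_k^*$ is 1, yet in any schedule some layer gets at most $c/q$ steps. One might guess that the factor depends on $q$ alone. We show that it is unbounded even for two types, and we find its order of growth.

#### A.1 Earlier Work on Bounds and on Combining Schedules

FU bounds have been derived from interval loads [2], [3], from linear programming [4], and from Lagrangian relaxation [1]. Narasimhan and Ramanujam [5] compare several bounds theoretically. Minimizing total resource cost under a deadline is also the resource investment problem of project scheduling [6]. We know of no earlier worst-case comparison of that optimum with the exact single-type optima.

The closest precedent for our question is due to Stein and Wein [7], who splice two optimal schedules into one that is near-optimal for both makespan and weighted completion time. Splicing lengthens the schedule, which a hard time constraint forbids.

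#### A.2 Earlier Work on Random Lipschitz Functions

Feige [8] approximates graph bandwidth by mapping the vertices to a line with a random Lipschitz function and counting the sets that collide. We follow that outline.

Benjamini, Pemantle and Peres [9] introduced random paths whose future positions are hard to guess. Häggström and Mossel [10] improved their construction using random drifts on many scales, and Hoffman [11] proved the improvement optimal. Our noise term is of this kind. With that term alone, our analysis gives $O(\log^3 n)$.

#### A.3 Our Approach

We average the given schedules and add a random perturbation. To reach the tight bound, the *slope* of the perturbation must be hard to guess as well as its value. We achieve this by making the slope follow a random walk on a sphere, using oscillations modeled on Nash's corrugations [12]. The resulting estimate is a form of local nondeterminism [13], and we apply it in an order given by the nearest-neighbor chain algorithm from clustering [14].

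For the lower bound, we build a DFG in which every schedule determines an increasing sequence and is penalized whenever many entries of that sequence have been guessed. The guessing starts from an interval of nearly extreme slope, a device from the differentiation theory of Lipschitz maps [15].

Section II states the results. Sections III to V construct and analyze the merged schedule, and Section VI gives the worst-case instances. The lemmas are proved in the appendices.

## II. Formal Description of the Problem

A DFG is an acyclic graph on operations $o_1,\dots,o_n$. Each operation takes one control step and has one type in $\{1,\dots,q\}$, and every type occurs. A schedule $\sigma:\{1,\dots,n\}\to\{1,\dots,c\}$ is *feasible* if $\sigma(j)\ge\sigma(i)+1$ whenever $o_i\to o_j$. We assume that a feasible schedule exists.

Let $m_k(\sigma)$ be the largest number of type-$k$ operations in one step, and let $m_k^*$ be its minimum over feasible schedules. Given FU areas $A_k>0$, define

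$$A^*=\min_\sigma\sum_kA_km_k(\sigma),\qquad \underline A=\sum_kA_km_k^*,\qquad \rho=\min_\sigma\max_k\frac{m_k(\sigma)}{m_k^*}.$$

Then $1\le A^*/\underline A\le\rho$. Throughout, $q\ge2$ is fixed, implied constants may depend on $q$, and logarithms have base 2.

**Theorem 1:** Let $\sigma_1,\dots,\sigma_q$ be feasible schedules, and let $D\ge16$ be an integer with $|\sigma_k(i)-\sigma_{k'}(i)|\le D$ for all $i,k,k'$. Then there is a feasible schedule $\sigma$ with

$$m_k(\sigma)\le O(\log n\,\log D\,\log\log D)\cdot m_k(\sigma_k)\qquad\text{for every }k.$$

**Theorem 2:** For every sufficiently large $n$ there is an instance with at most $n$ operations, $q$ types and unit areas for which $A^*/\underline A=\Omega(\log^2n\log\log n)$.

**Corollary 1:** Over instances with at most $n$ operations and $q$ types, the worst values of $A^*/\underline A$ and of $\rho$ are both $\Theta(\log^2n\log\log n)$.

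*Proof:* If $c\ge n$, a serial schedule gives $\rho=1$. Otherwise apply Theorem 1 with $\sigma_k$ optimal for type $k$ and $D=\max(n,16)$. Theorem 2 gives the lower bound. □

Theorem 2 applies to every estimate $\sum_kA_k\underline m_k$ with $\underline m_k\le m_k^*$, however much time is spent computing it. Conversely, if each $\underline m_k$ is within a factor $\theta$ of $m_k^*$, the estimate is within $O(\theta\log^2n\log\log n)$ of $A^*$.

## III. Forming the Merged Schedule

Let $\|\cdot\|$ denote the maximum norm on $\mathbb R^q$, and let $Q$ be the set of integer points of $[-D,D]^q$. Put $L=\lceil\log D\rceil+1$, so that $Q$ has diameter at most $2^L$. By enlarging $D$, we may assume that $L$ exceeds any required constant.

### Step 1: Perturbing the Average Schedule

Define the *average step* and the *displacement* of $o_i$ by

$$\bar\sigma(i)=\frac1q\sum_k\sigma_k(i),\qquad x_i=\big(\sigma_k(i)-\sigma_1(i)\big)_{k=1}^q\in Q.$$

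**Lemma 1:** If $\phi$ is $(1/q)$-Lipschitz on $Q$, then the following schedule is feasible:

$$\sigma(i)=\lfloor\bar\sigma(i)+\phi(x_i)-\phi(0)\rfloor.\tag{1}$$

*Proof:* See Appendix I.

We take $\phi$ proportional to a random function $\Phi$, which is the sum of a noise term and $q$ steering terms. All random coefficients below are independent.

### Step 2: The Noise Term

Let $\psi(x)=\min\{1,\max\{0,2-\|x\|\}\}$. The *bumps* at scale $\Delta$ are the functions $\psi_{\Delta,z}(x)=\psi(x/\Delta-z)$ for $z\in\mathbb Z^q$. They are $(1/\Delta)$-Lipschitz, and at most $4^q$ of them are nonzero at any point.

The *bump of $x$* is the one with $z=\lfloor x/\Delta\rfloor$. It equals 1 at $x$ and vanishes at distance $3\Delta$ or more from $x$.

With coefficients $Y_{t,z}$ of Laplace density $\frac12e^{-|y|}$, set

$$N(x)=\frac1L\sum_{t=-2}^{L}2^t\sum_zY_{t,z}\,\psi_{2^t,z}(x).$$

### Step 3: The Steering Terms

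Put

$$B=L^2,\quad \Delta_j=2^LB^{-j},\quad J=\lceil L/\log B\rceil,\quad \alpha=J^{-1/2},\quad \lambda=1/\cos\alpha.$$

Then $\Delta_J\le1$ and $\lambda^J\le2$. In Euclidean $\mathbb R^3$, let $\mathbf e=(1,0,0)$, and define two rotations and a vector:

$$\begin{aligned}
R(\vartheta)(u,v,w)&=(u,\ v\cos\vartheta+w\sin\vartheta,\ -v\sin\vartheta+w\cos\vartheta),\\
T(u,v,w)&=(u\cos\alpha+v\sin\alpha,\ -u\sin\alpha+v\cos\alpha,\ w),\\
g(\vartheta)&=\sin\alpha\cdot(0,\ \sin\vartheta,\ -\cos\vartheta).
\end{aligned}$$

Fix a coordinate $x^{(\kappa)}$ of $x$. Take coefficients $\Theta_{j,z}$ uniform on $[0,2\pi)$, let $f_0=\mathbf e$, and for $1\le j\le J$ define

$$\begin{aligned}
\vartheta_j(x)&=x^{(\kappa)}/\Delta_j+\sum_z\Theta_{j,z}\,\psi_{\Delta_{j-1},z}(x),\\
f_j(x)&=T\,R(\vartheta_j(x))\,f_{j-1}(x),\\
\omega_j(x)&=x^{(\kappa)}+\sum_{i=1}^j\lambda^i\Delta_i\,\langle g(\vartheta_i(x)),f_{i-1}(x)\rangle.
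\end{aligned}$$

The steering term for coordinate $\kappa$ is $\omega_J$. Let $\Phi$ be $N$ plus one independent steering term for each coordinate.

**Lemma 2:**

(a) For all values of the coefficients, $f_j$ is $O(1/\Delta_j)$-Lipschitz, and almost everywhere

$$\nabla\omega_j=\lambda^j\langle\mathbf e,f_j\rangle\,\nabla x^{(\kappa)}+O(1/L).\tag{2}$$

(b) There is a constant $C_0\ge1$ such that $\Phi$ is $C_0$-Lipschitz on $Q$ with probability at least $3/4$.

*Proof:* See Appendix II.

The merged schedule is (1) with $\phi=\Phi/(qC_0)$. Computing it requires $O(n\log D)$ bump evaluations in real arithmetic. The rule consults neither the arcs of the DFG nor the types or areas.

## IV. Unpredictability of the Perturbation

By (2), the slope of a steering term at scale $\Delta_j$ is essentially one coordinate of the unit vector $f_j$. As $j$ grows, this vector performs a random walk, which spreads out from any starting point.

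**Lemma 3:** Let $f$ be a unit vector, let $v\ne0$, and let $7\le h\le J$. For independent uniform angles $\vartheta_1,\dots,\vartheta_h$, the variable $\langle v,\,TR(\vartheta_h)\cdots TR(\vartheta_1)f\rangle$ has density $O(J/(h|v|))$.

*Proof:* See Appendix III.

Suppose two points are much closer to each other than to any other point where $\Phi$ is known. Then many steps of the walk remain hidden, and the difference between their values is hard to guess. To quantify this, put

$$\eta(u)=\begin{cases}1,&1\le u<B^{12},\\ \log u,&u\ge B^{12}.\end{cases}$$

**Lemma 4:** Let $x\in X\subset Q$ and $x'\in Q\setminus X$. Put $a=\|x'-x\|$, and let $b$ be the distance from $x$ to $X\setminus\{x\}$, with $b=2^L$ if $X=\{x\}$. Suppose that $b\ge a$ and that every point of $X$ is at distance at least $a$ from $x'$. Then, given the values of $\Phi$ on $X$, the conditional density of $\Phi(x')$ is

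$$O\!\left(\frac{L}{a\,\eta(b/a)}\right).$$

*Proof:* See Appendix IV.

## V. Bounding the FU Usage of the Merged Schedule

Fix a type $k$ and write $m=m_k(\sigma_k)$. For an integer $s$, say that $o_i$ is *in window $s$* if $\bar\sigma(i)+\phi(x_i)\in[s,s+1)$. Call two type-$k$ operations $o_i,o_j$ *compatible* if

$$x_i\ne x_j\quad\text{and}\quad|\sigma_k(i)-\sigma_k(j)|\le4\|x_i-x_j\|.$$

For a given $r\ge1$, let $Z_s$ count the sets of $r$ pairwise compatible type-$k$ operations in window $s$.

**Lemma 5:** There is a number $\Gamma=O(mL\log L)$, independent of $r$ and at least $m$, such that $\sum_s\mathbb E Z_s\le n(4\Gamma)^{r-1}$.

*Proof:* See Appendix V.

*Proof of Theorem 1:* Suppose the event of Lemma 2(b) holds. Then $\sigma$ is feasible by Lemma 1.

The difference $\sigma_k(i)-\bar\sigma(i)$ is a 2-Lipschitz function of $x_i$. Hence two type-$k$ operations in the same window satisfy

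$$|\sigma_k(i)-\sigma_k(j)|<1+3\|x_i-x_j\|.$$

If their displacements differ, they are compatible. If their displacements agree, they share a step of $\sigma_k$. So at most $m$ type-$k$ operations in a window have any one displacement.

It follows that a window with $W\ge16r\Gamma$ type-$k$ operations has

$$Z_s\ge\frac{W(W-m)\cdots(W-(r-1)m)}{r!}\ge\Big(\frac W{2r}\Big)^r\ge(8\Gamma)^r.$$

Take $r=\lceil\log(4qn)\rceil$. By Lemma 5 and Markov's inequality, the probability that some $Z_s$ is this large is at most $n2^{-r}\le1/(4q)$.

Therefore, with probability at least $1/2$, the schedule is feasible and no type has such a window. Each control step of (1) is covered by two windows, so

$$m_k(\sigma)\le32r\Gamma=O(\log n\cdot L\log L)\,m_k(\sigma_k).\qquad\square$$

## VI. Worst-Case Instances

In this section $L$ is a large multiple of 4, $M=2^L$, $D=2M$, and $\Lambda=L\log L$.

### A. Guessing an Increasing Sequence

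**Proposition 1:** There is a family $\mathcal F$ of $M^{O(1)}$ functions $\{0,\dots,M-1\}\to\{0,\dots,D\}$ such that every strictly increasing $\chi:\{0,\dots,M\}\to\{0,\dots,D\}$ agrees with some $F\in\mathcal F$ at $\Omega(L^2\log L)$ points.

The first step is to find an interval on which $\chi$ is nearly linear at many scales. Write $\operatorname{osc}(\xi,U)$ for the maximum minus the minimum of $\xi$ over the integers in a closed interval $U$.

**Lemma 6:** For each such $\chi$ there is a dyadic interval $U_0\subseteq[0,M]$ of length $2^H$, with $H\ge L/2$, that has the following property. Let $\bar\chi$ be the affine function agreeing with $\chi$ at the ends of $U_0$, and put

$$\xi=\chi-\bar\chi,\qquad w_h=(h+1)2^{H-h}/L.$$

For $0\le h\le H$, the average of $\operatorname{osc}(\xi,U)$ over the dyadic intervals $U\subseteq U_0$ of length $2^{H-h}$ is at most $16w_h$.

*Proof:* See Appendix VI.

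These intervals form a binary tree with root $U_0$. Let $h(U)$ be the depth of $U$ in this tree, and identify the leaf $[y,y+1]$ with $y$. Give each node an independent Laplace variable $\zeta_U$, and define the random guess

$$G(y)=\sum_{U\supseteq[y,y+1]}w_{h(U)}\zeta_U,\qquad F(y)=\lfloor\bar\chi(y)+G(y)\rfloor.$$

Let $Z$ count the leaves $y$ with $F(y)=\chi(y)$.

**Lemma 7:** There is a constant $C_1$ such that $\mathbb E\binom Zr\le(C_1\Lambda)^r$ for every $r\ge1$, and $\mathbb E\binom Zr\ge(\Lambda/C_1)^r$ when $r$ is the power of two in $[L,2L)$.

*Proof:* See Appendix VII.

*Proof of Proposition 1:* Let $r$ be that power of two, and put $z=r\Lambda/(6C_1)$. For large $L$ we have $z\ge4r$.

If $Z<z$, then $\binom Zr\le(ez/r)^r\le\frac12(\Lambda/C_1)^r$. If $Z\ge z$, then $\binom Z{2r}\ge(Z/2)^{2r}/(2r)!$, and hence $\binom Zr^2\le16^r\binom Z{2r}$. The Cauchy–Schwarz inequality now gives

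$$\tfrac14(\Lambda/C_1)^{2r}\le\Big(\mathbb E\Big[\tbinom Zr\mathbf 1_{Z\ge z}\Big]\Big)^2\le\Pr[Z\ge z]\cdot16^r(C_1\Lambda)^{2r}.$$

Thus $\Pr[Z\ge z]\ge M^{-O(1)}$.

The distribution of $F$ depends on $\chi$ only through the pair $(U_0,\bar\chi)$, which has $O(M^3)$ possible values. Choose that pair uniformly at random, and set $F=0$ wherever it is undefined or out of range. This single distribution achieves $z$ agreements with each $\chi$ with probability at least $M^{-O(1)}$. There are at most $2^{D+1}$ sequences $\chi$, so by a union bound, $M^{O(1)}$ independent samples serve all of them with positive probability. □

### B. Building the Data Flow Graph

*Proof of Theorem 2:* First let $q=2$. Divide an index range $1,\dots,t_{\max}$ into $D(D+1)+1$ *rounds*. Each round consists of one *frame* for each $F\in\mathcal F$, and each frame consists of $4D$ consecutive indices. Set $c=t_{\max}+D$.

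The *backbone* has type-1 operations $b_{d,t}$ for $0\le d\le D$ and $1\le t\le t_{\max}$. Its arcs, wherever both ends exist, are

$$b_{d,t}\to b_{d,t+1},\qquad b_{d,t}\to b_{d+1,t+1},\qquad b_{d+1,t}\to b_{d,t+2}.$$

A *cluster at $(d,t)$* is a set of $D+1$ new operations, each following $b_{d,t-1}$ and preceding $b_{d,t+1}$. In each frame, let $F$ be its function and $t_0$ its $2D$-th index. For $0\le y<M$, add

- a type-1 cluster at $(F(y),\ t_0-y)$, and
- a type-2 cluster at $(F(y),\ t_0+y-F(y))$.

These clusters and their backbone neighbors lie inside the frame. The DFG has $2^{O(L)}$ operations.

*Each type alone needs few units.* Running everything at position $(d,t)$ in step $t$ is feasible and puts the type-1 clusters in distinct steps. Hence $m_1^*\le2(D+1)$. Running everything at $(d,t)$ in step $t+d$ is also feasible and puts the type-2 clusters in distinct steps. Hence $m_2^*\le D+1$.

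*Every schedule needs many units.* Let $\sigma$ be feasible. The delay $\sigma(b_{d,t})-t$ lies in $[0,D]$ and is nondecreasing in $t$. The sum of the delays over $d$ therefore increases at most $D(D+1)$ times. So in some round the delay is a function $\delta(d)$ of $d$ alone.

In that round, a cluster at $(d,t)$ must run in step $t+\delta(d)$. The second and third kinds of arcs give

$$\delta(d)\le\delta(d+1)\le\delta(d)+1.$$

Put $\delta_1(d)=\delta(d)-\delta(0)$ and $\delta_2(d)=d-\delta_1(d)$. Both functions start at 0 and have increments in $\{0,1\}$. Since $\delta_1(D)+\delta_2(D)=2M$, some $k\in\{1,2\}$ has $\delta_k(D)\ge M$. The function

$$\chi(y)=\min\{d:\delta_k(d)=y\},\qquad 0\le y\le M,$$

is then strictly increasing.

Choose $F$ for this $\chi$ by Proposition 1, and consider its frame in the same round. Whenever $F(y)=\chi(y)$, substitution shows that the type-$k$ cluster for $y$ runs in step $t_0+\delta(0)$. Thus

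$$m_k(\sigma)=\Omega(L^2\log L)\cdot(D+1),\qquad\text{while}\qquad\underline A\le3(D+1).$$

For $q>2$, add one isolated operation of each further type. Finally, choose the largest $L$ for which the DFG has at most $n$ operations. Then $L=\Omega(\log n)$. □

## VII. Summary and Future Work

For single-cycle operations and a fixed number $q\ge2$ of types, the exact single-type minima determine the minimum FU area to within $\Theta(\log^2n\log\log n)$ in the worst case. Improving the individual lower bounds cannot reduce this factor.

The result is asymptotic, and the instances of Section VI are far larger than the benchmarks in [1]. It does not limit relaxations that treat all types jointly. We have not determined the best dependence on $q$, nor treated multi-cycle operations.

## Appendix

### I. Proof of Lemma 1

Add a source preceding all operations and a sink following them. Place these in steps $0$ and $c+1$ of every $\sigma_k$. Their displacements are 0, so (1) leaves them in place.

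For an arc $o_i\to o_j$, put $s_k=\sigma_k(j)-\sigma_k(i)-1\ge0$. Then $\|x_j-x_i\|=\max_k|s_k-s_1|\le\sum_ks_k$. Hence

$$\bar\sigma(j)-\bar\sigma(i)=1+\frac1q\sum_ks_k\ge1+|\phi(x_j)-\phi(x_i)|.$$

A difference of at least 1 is preserved by taking floors. □

### II. Proof of Lemma 2

(a) We have $\nabla\vartheta_i=\nabla x^{(\kappa)}/\Delta_i+O(1/\Delta_{i-1})$. The Lipschitz constant of $f_i$ is at most the sum of those of $f_{i-1}$ and $\vartheta_i$, so it is $O(1/\Delta_i)$. The $i$-th summand of $\omega_j$ therefore has gradient

$$\lambda^i\langle g'(\vartheta_i),f_{i-1}\rangle\nabla x^{(\kappa)}+O(1/B).$$

By the definitions of $T$, $R$ and $g$,

$$\lambda^i\langle g'(\vartheta_i),f_{i-1}\rangle=\lambda^i\langle\mathbf e,f_i\rangle-\lambda^{i-1}\langle\mathbf e,f_{i-1}\rangle.$$

The sum telescopes, and $J/B\le1/L$. This proves (2).

(b) By (2), the steering terms are always $O(1)$-Lipschitz. For $x,x'\in Q$ at distance 1, the quantity $L|N(x)-N(x')|$ is at most a sum of $O(L)$ independent variables $|Y_{t,z}|$.

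We have $\mathbb Ee^{|Y_{t,z}|/2}=2$, and there are $2^{O(L)}$ such pairs. By Markov's inequality and a union bound, all these sums are $O(L)$ with probability at least $3/4$. Finally, two points of $Q$ at distance $a$ are joined by $a$ unit steps within $Q$. □

### III. Proof of Lemma 3

We use the following facts about Legendre polynomials [16], [17]. They are orthogonal on $[-1,1]$ with squared norm $2/(2\ell+1)$, they satisfy $|P_\ell|\le1$ there, and for $0<\alpha<\pi$,

$$\frac1{2\pi}\int_0^{2\pi}P_\ell\big(u\cos\alpha+\sqrt{1-u^2}\sin\alpha\cos\vartheta\big)\,d\vartheta=P_\ell(u)P_\ell(\cos\alpha),\tag{3}$$

$$P_\ell(\cos\alpha)=\sum_{i=0}^{\ell}(-1)^i\binom\ell i\binom{\ell+i}i\sin^{2i}(\alpha/2),\tag{4}$$

$$|P_\ell(\cos\alpha)|\le\big(2/(\pi\ell\sin\alpha)\big)^{1/2}\qquad(\ell\ge1).\tag{5}$$

Let $u_t$ be the first coordinate of the walk after $t=h-1\ge6$ steps. By (3), $\mathbb EP_\ell(u_t)=P_\ell(\cos\alpha)^tP_\ell(u_0)$. Expanding in Legendre polynomials shows that $u_t$ has density at most $S/2$, provided that

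$$S=\sum_{\ell\ge0}(2\ell+1)|P_\ell(\cos\alpha)|^t$$

is finite.

Put $s=\sin\alpha$. For $1\le\ell\le1/s$, the number $z=\ell(\ell+1)\sin^2(\alpha/2)$ lies in $[\ell^2s^2/4,\,1]$. In (4), the absolute ratio of term $i+1$ to term $i$ is at most $z/(i+1)^2$. Hence

$$0\le P_\ell(\cos\alpha)\le1-z+z^2/4\le e^{-z}.$$

The degrees $\ell\le1/s$ thus contribute $O(1+1/(ts^2))$ to $S$. By (5), the other degrees contribute at most

$$(2/\pi)^{t/2}\sum_{\ell>1/s}(2\ell+1)(\ell s)^{-3}=O(1/(ts^2)).$$

Therefore $S=O(J/h)$.

Under the uniform probability measure on the sphere, the coordinate along any unit vector is uniform on $[-1,1]$. The last rotation $R(\vartheta_h)$ makes the longitude uniform and independent of $u_t$. The resulting point has density at most $S$ relative to the uniform measure, and $T$ preserves this bound. Its inner product with $v$ has density at most $S/(2|v|)$. □

### IV. Proof of Lemma 4

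Let $t'$ be the largest integer with $3\cdot2^{t'}\le a$, and let $Y'$ be the noise coefficient of the bump of $x'$ at scale $2^{t'}$. This coefficient does not affect $\Phi$ on $X$. It enters $\Phi(x')$ with weight $\beta'=2^{t'}/L\ge a/(6L)$. Conditioning on all other coefficients gives density at most $3L/a$, which settles the case $b/a<B^{12}$.

Now suppose $b/a\ge B^{12}$. Choose $\kappa$ with $|x'^{(\kappa)}-x^{(\kappa)}|=a$, and consider the steering term for that coordinate. Let $j$ be the largest index with $\Delta_j\ge Ba$, and let $j_0$ be the smallest index with $\Delta_{j_0}\le b/B$. Then $j<J$, $\Delta_j<B^2a$ and $\Delta_{j_0}>b/B^2$. So

$$h:=j-j_0\ge\log_B(b/a)-4\ge\max\{7,\tfrac12\log_B(b/a)\}.\tag{6}$$

*The increment of the steering term.* Within distance $a$ of $x$, the vector $f_j$ varies by $O(1/B)$. By (2),

$$\omega_j(x')-\omega_j(x)=\pm a\lambda^j\langle\mathbf e,f_j(x)\rangle+O(a/L).$$

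For $i>j$, the vector $f_{i-1}$ is a rotation of $f_j$. We can therefore write

$$\omega_J(y)-\omega_j(y)=\langle V(y),f_j(y)\rangle,$$

where $V$ depends only on $\vartheta_{j+1},\dots,\vartheta_J$, and $|V|=O(\alpha\Delta_{j+1})$.

The first summand of $V$ is $\lambda^{j+1}\Delta_{j+1}g(\vartheta_{j+1})$, which is $O(\alpha)$-Lipschitz. The other summands have total length $O(\alpha\Delta_{j+2})=O(\alpha a)$. Thus $|V(x')-V(x)|=O(\alpha a)$. Also, replacing $f_j(x')$ by $f_j(x)$ in $\langle V(x'),f_j(x')\rangle$ changes it by $O(\Delta_{j+1}a/\Delta_j)=O(a/B)$. Altogether,

$$\omega_J(x')-\omega_J(x)=\langle v,f_j(x)\rangle+O(a/L),\tag{7}$$

where $v=\pm a\lambda^j\mathbf e+V(x')-V(x)$. For large $L$ we have $|v|\ge a/2$.

*The hidden coefficients.* Let $\boldsymbol\Theta$ consist of the $h$ coefficients of the bumps of $x$ in $\vartheta_{j_0+1},\dots,\vartheta_j$. Let $t$ be the largest integer with $3\cdot2^t\le b$, and let $Y$ be the noise coefficient of the bump of $x$ at scale $2^t$. Its weight is $\beta=2^t/L\ge b/(6L)$.

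Condition on every coefficient except $\boldsymbol\Theta$, $Y$ and $Y'$. This fixes $v$, $f_{j_0}(x)$, and the values of $\Phi$ on $X\setminus\{x\}$. Using (7), we obtain

$$\begin{aligned}
\Phi(x)&=c_1+\beta Y+\varepsilon_1(\boldsymbol\Theta),\\
\Phi(x')-\Phi(x)&=c_2+\langle v,f_j(x)\rangle+\varepsilon_2(\boldsymbol\Theta)+\beta''Y+\beta'Y'.
\end{aligned}$$

Here $c_1,c_2,\beta''$ are fixed, and

$$|\varepsilon_1|=O(\Delta_{j_0+1})=O(\beta),\qquad|\varepsilon_2|=O(a/L),\qquad|\beta''|\le a/L.$$

Condition further on $\Phi(x)=y$. The density of $\boldsymbol\Theta$ becomes proportional to $\exp(-|y-c_1-\varepsilon_1|/\beta)$, so it stays within a constant factor of uniform. Moreover, $Y=(y-c_1)/\beta+O(1)$ is now a function of $\boldsymbol\Theta$, and $Y'$ remains an independent Laplace variable. Hence

$$\Phi(x')=c_3+\langle v,f_j(x)\rangle+\varepsilon_3(\boldsymbol\Theta)+\beta'Y',$$

with $c_3$ fixed and $|\varepsilon_3|=O(\beta')$. Its density at $y'$ is at most a constant times

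$$\mathbb E\left[\frac1{2\beta'}\exp\Big(-\frac{|y'-c_3-\langle v,f_j(x)\rangle|}{\beta'}\Big)\right],$$

where $\boldsymbol\Theta$ is now taken to be uniform.

This expectation is at most the supremum of the density of $\langle v,f_j(x)\rangle$. For uniform $\boldsymbol\Theta$, the angles $\vartheta_{j_0+1}(x),\dots,\vartheta_j(x)$ are independent and uniform modulo $2\pi$. Lemma 3 and (6) bound the density by $O(J/(ha))=O(L/(a\log(b/a)))$. □

### V. Proof of Lemma 5

The distance between two operations will mean the distance between their displacements.

*Ordering a set.* Given $r$ pairwise compatible operations, put the lowest-numbered one on a stack. While more than one operation remains undeleted, do the following:

1. Find a nearest remaining neighbor of the top operation. Break ties in favor of the operation directly beneath the top, and otherwise by number.
2. If that neighbor is directly beneath the top, pop and delete the top. Otherwise push the neighbor.

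Each stack entry below the top has the next entry as a nearest remaining neighbor. The distances between consecutive entries strictly decrease up the stack. Consequently no operation already on the stack is pushed again, and at each deletion the top two entries are nearest neighbors of each other.

The run consists of $r-1$ pushes and $r-1$ pops, which can be interleaved in at most $4^{r-1}$ ways. List the operations as $i_1,\dots,i_r$ in reverse order of deletion, starting with the survivor. The interleaving alone determines indices $\pi(u)<u$ such that

$$i_u\text{ and }i_{\pi(u)}\text{ are mutual nearest neighbors in }\{i_1,\dots,i_u\},\qquad2\le u\le r.\tag{8}$$

*Summing over sequences.* Fix $\pi$ and $s$. Over all pairwise compatible sequences satisfying (8), sum the probability that every member is in window $s$.

Fix $i_1,\dots,i_{r-1}$ first. For each admissible $i_r$, Lemma 4 applies with

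$$X=\{x_{i_1},\dots,x_{i_{r-1}}\},\qquad x=x_{i_{\pi(r)}},\qquad x'=x_{i_r},$$

and $b$ does not depend on $i_r$. Membership in window $s$ confines $\Phi(x')$ to an interval of length $qC_0$.

For $a\ge1$, at most $(8a+1)m$ operations compatible with $i_{\pi(r)}$ lie within distance $a$ of it. The candidates with $2^t\le b/a<2^{t+1}$ therefore have total conditional probability $O(mL/\eta(2^t))$. Summing over $t$ gives at most

$$\Gamma=O(mL)\sum_{t=0}^L\frac1{\eta(2^t)}=O(mL\log L).$$

Repeat this for $i_{r-1},\dots,i_2$. What remains is $\Gamma^{r-1}\sum_{i_1}\Pr[i_1\text{ is in window }s]$. Summing over $s$ and over the at most $4^{r-1}$ choices of $\pi$ proves the lemma. □

### VI. Proof of Lemma 6

Let $s(U)$ be the slope of the chord of $\chi$ over $U$. Every such slope is at least 1, and $s([0,M])\le2$. Among the dyadic intervals of length at least 1, choose $U_0$ to minimize

$$s(U)+\frac2L\log\frac M{|U|}.$$

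Comparison with $[0,M]$ gives $H\ge L/2$. By minimality, a dyadic subinterval of $U_0$ at depth $i$ has slope at least $s(U_0)-2i/L$. The increment of $\xi$ over it is thus at least $-(2i/L)2^{H-i}$.

Let $U=[u,u']$ have depth $h$, and let $y\le y'$ be integers in $U$. The interval $[y,y']$ splits into dyadic intervals, with at most two at each depth $i\ge h$. Hence

$$\xi(y')-\xi(y)\ge-\sum_{i\ge h}\frac{4i}L2^{H-i}=-8w_h.$$

Applying this to $[u,y]$ and $[y',u']$ gives

$$\xi(y')-\xi(y)\le\xi(u')-\xi(u)+16w_h.$$

The right side is at least $8w_h$, so it bounds $\operatorname{osc}(\xi,U)$. The increments $\xi(u')-\xi(u)$ sum to zero over the intervals at depth $h$, which proves the claim. □

### VII. Proof of Lemma 7

We use $w_h/2\le w_{h+1}$ and $\sum_{i\ge h}w_i\le4w_h$.

For a set $S$ of $r$ leaves, let $p(S)$ be the probability that $G(y)\in[\xi(y),\xi(y)+1)$ for all $y\in S$. Then $\mathbb E\binom Zr=\sum_Sp(S)$. A *branch node* of $S$ is a node with members of $S$ under both children. There are $r-1$ branch nodes. Put

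$$W(S)=\frac1{2w_0}\prod_{U\text{ branch}}\frac1{2w_{h(U)+1}}.$$

*Comparing $p$ with $W$.* Call the root and the right children of the branch nodes *pivots*. Let $y_0$ be the leftmost member of $S$. For a branch node $U$ with right child $U'$, let $y_U$ and $y_U'$ be the leftmost members of $S$ under its left and right children. Then

$$G(y_0)=w_0\zeta_{U_0}+\nu_0,\qquad G(y_U')-G(y_U)=w_{h(U)+1}\zeta_{U'}+\nu_U.$$

The terms $\nu_0$ and $\nu_U$ involve no pivot, because a path to a leftmost member turns left at every branch node. They satisfy $\mathbb E|\nu_0|\le4w_0$ and $\mathbb E|\nu_U|\le8w_{h(U)+1}$.

Every member of $S$ other than $y_0$ equals $y_U'$ for exactly one $U$. The $r$ left sides above are therefore a triangular transformation of $(G(y))_{y\in S}$ with determinant 1. Given the variables at all non-pivot nodes, the joint density of $(G(y))_{y\in S}$ at $(t_y)$ is

$$W(S)\exp\Big(-\frac{|t_{y_0}-\nu_0|}{w_0}-\sum_U\frac{|t_{y_U'}-t_{y_U}-\nu_U|}{w_{h(U)+1}}\Big).$$

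Integrating over a unit cube gives $p(S)\le W(S)$.

Suppose all branch nodes have depth at most $L/4$. The denominators above are then at least 1, and $|\xi(y_0)|\le16w_0$ by Lemma 6. Jensen's inequality gives

$$p(S)\ge W(S)\exp\Big(-O(r)-\sum_U\frac{\operatorname{osc}(\xi,U)}{w_{h(U)+1}}\Big).$$

Now apply a uniformly random automorphism of the binary tree to $S$. This preserves $W(S)$ and sends each branch node to a uniformly random node of the same depth. By Lemma 6, each summand in the exponent has mean at most 32. A second use of Jensen's inequality shows that every automorphism-invariant family $\mathcal S$ of such sets satisfies

$$\sum_{S\in\mathcal S}p(S)\ge e^{-O(r)}\sum_{S\in\mathcal S}W(S).\tag{9}$$

*Summing $W$.* The *pattern* of $S$ is the ordered binary tree formed by its branch nodes and members, with each branch node labeled by its depth. Consider any pattern whose labels lie in $\{0,\dots,H-1\}$ and increase strictly downward.

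Within a node $U^*$ no deeper than the top label, the number of sets with this pattern is

$$|U^*|\prod_{U\text{ branch}}\frac{2^{H-h(U)}}4.$$

This follows by induction: the top branch node $U$ has $|U^*|/|U|$ possible positions, and its two children contribute the leading factor $(|U|/2)^2$. The sets with a given pattern therefore have total weight

$$\frac L2\prod_{U\text{ branch}}\gamma_{h(U)},\qquad\text{where }\gamma_h=\frac L{4(h+2)}.\tag{10}$$

There are at most $4^{r-1}$ unlabeled patterns, and $\sum_{h<H}\gamma_h=O(\Lambda)$. Together with $p(S)\le W(S)$, this proves the upper bound.

For the lower bound, let $r$ be the power of two in $[L,2L)$. For large $L$, the numbers $\gamma_h$ with $\sqrt L\le h\le L/4$ sum to at least $\Lambda/12$, and each is at most $\sqrt L$. We can therefore choose disjoint bands of consecutive depths in this range, numbered $i=1,\dots,\log r$ from the deepest, so that the $\gamma_h$ in band $i$ sum to at least $\Lambda/(24i^2)$. Indeed, choosing the bands greedily uses a total of at most

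$$\pi^2\Lambda/144+\sqrt L\log r<\Lambda/12.$$

Let $\mathcal S$ consist of the sets whose pattern is the complete binary tree, with the $r/2^i$ branch nodes at height $i$ having depths in band $i$. This family is invariant under automorphisms. By (9) and (10),

$$\mathbb E\binom Zr\ge e^{-O(r)}\,\frac L2\prod_{i=1}^{\log r}\Big(\frac\Lambda{24i^2}\Big)^{r/2^i}\ge e^{-O(r)}\Lambda^r.$$

The last step uses $\sum_ir/2^i=r-1$, the convergence of $\sum_i2^{-i}\log(24i^2)$, and $\Lambda\le e^{O(r)}$. □
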